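# How Much Memory Change Point Detection Needs in a Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

Monitored UCB (M-UCB) flags every change that moves the mean of one of $K$ arms by at least $\delta$. Over $T$ steps, with a fraction $\gamma$ of them spent on monitoring, it needs segments of length $O(K\log T/(\gamma\delta^2))$ and stores a window of rewards for each arm. We determine how far that storage can be reduced. With $m\ge C\log^4T$ bits of memory, $\delta\le1/12$ and $T\ge K/\delta^2$, the shortest segments on which all such changes can be flagged have length

$$\Theta\!\left(\frac{K\log T+K^2/m}{\gamma\delta^2}\right),$$

provided two such segments fit in the horizon. The lower bound allows fully adaptive sampling, and the construction matches it up to an absolute constant. For $K\ge C\log^5T$, it follows that $\Theta(K/\log T)$ bits, less than one bit per arm, are necessary and sufficient for the detection guarantee of M-UCB. A second lower bound shows that, with polylogarithmic memory, the quadratic dependence on $K$ persists even on segments of length $T/4$.

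## Background

A recommendation system that monitors its items faces what Cao, Wen and Kveton [1] call the "double unknown" case: it knows the reward distributions neither before nor after a change. Whatever it compares new rewards with must first be learned and then remembered. M-UCB [1, 2] remembers the last $w=\Theta(\delta^{-2}\log T)$ rewards of every arm. One rounded mean per arm would also do, but that still grows with the catalogue.

Later procedures improve the detector and the regret analysis [3, 4], but they too keep statistics for every arm. The delay lower bound for bandit change detection in [5] does not involve memory. Work on bandits with little memory [6, 7] treats stationary rewards, where a bad arm can be forgotten. The memory–sample trade-offs in [8] concern tests of discrete distributions, where the tester does not choose what to sample. We know of no earlier trade-off between memory and the detection of a change in one of $K$ adaptively sampled arms.

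Several ideas below come from elsewhere.

- Barnes, Han and Özgür [9] bound the Fisher information of a short message. For sample counts fixed in advance, that method would give our quadratic term.
- The $\ell_1$ form that we use for adaptive sampling is related to the decision-tree inequality of O'Donnell and Servedio [10]. Adding small steps along one coordinate appears in [11].
- Randomly shifted rounding comes from replicable estimation [12, 13], where quadratic sample costs also arise.
- Checking a hash against a list of likely vectors is Slepian–Wolf coding [14].
- Our second lower bound uses a volume argument of the kind applied to rounding schemes in [15].

## Summary

Write

$$n_\star=\delta^{-2}\left(K\log T+K^2/m\right).$$

Under the parameter conditions of the abstract, Theorem 1 shows that order $n_\star$ pulls per segment are necessary and sufficient for an $m$-bit monitor. The prices of confidence and of limited memory add, and no logarithm multiplies $K^2/m$. The necessary pulls can all be forced onto suboptimal arms, so they count as regret.

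Theorem 2 gives the policy a quarter of the horizon in which to learn before any change occurs. A policy that flags changes within $D$ steps must still have regret $\Omega(TK^2/(Dm^2\delta^2))$ on some stationary instance. For polylogarithmic $m\ge C\log^4T$ this is tight up to logarithms. The combined charge for exploration and delay, which is $\tilde O(\sqrt{MKT}/\delta)$ in [1] for $M$ segments, then becomes $\tilde\Omega(K\sqrt{MT}/\delta)$.

## Detailed Description

### Overview

The stored state must react to a shift of $\delta$ in each of $K$ means, so its total sensitivity to the means must be of order $K/\delta$. We show that $m$ bits computed from $n$ adaptive pulls have total sensitivity $O(\sqrt{mn})$. This gives the quadratic term.

The matching monitor rounds each mean to a random grid and stores one short fingerprint per group of arms. Means close to a grid boundary are expensive to round, and rounding all of them with high confidence would cost an extra factor $\log T$. The monitor therefore lowers its confidence as it approaches a boundary. When it compares fingerprints, it searches over the likely rounding errors.

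### Piecewise-Stationary Bandit

There are $K\ge2$ arms with independent rewards in $[0,1]$. Their distributions are constant on each segment $(\nu_{i-1},\nu_i]$, where $0=\nu_0<\dots<\nu_M=T$. The regret is

$$\mathcal R(T)=\sum_{t\le T}\mathbb E\big[\max_k\mu_{k,t}-\mu_{A_t,t}\big],$$

where $A_t$ is the arm played and $\mu_{k,t}$ is the mean of arm $k$ at step $t$.

An **$(L,\delta)$-instance** has segments of length at least $L$, and each of its changes moves some mean by at least $\delta$. This is the content of Assumption 6.1 of [1]. As in the explanation there and in [2], the arm may depend on the change.

An **$m$-bit policy**, $m\ge1$, carries a state in $\{0,1\}^m$ from one step to the next. At each step it chooses an arm, observes the reward, updates its state, and may raise an alarm. Computation within a step is not charged. In the lower bounds, the policy also has free access to the time and to an unlimited random seed. Our construction stores its seed and counters within its $m$ bits.

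A **rate-$\gamma$ monitor**, $0<\gamma\le1$, is a policy that acts and observes only at multiples of $\lceil1/\gamma\rceil$. The other steps are left to any exploitation rule. Every policy is a rate-1 monitor.

For $D\le L$, a policy is **$(L,D)$-reliable** if the following holds with probability at least $1-1/T$ on every $(L,\delta)$-instance. It raises exactly one alarm in each interval $(\nu_i,\nu_i+D]$, $1\le i<M$, and no other alarm. With suitable constants in its window and threshold, M-UCB is $(L,L/2)$-reliable for $L=w\lceil K/\gamma\rceil$ [2, Lemmas 2 and 3].

Logarithms are natural unless marked, and $c,C$ denote positive absolute constants.

### Sequential Change Point Detection

Let $q=\lceil4\log_2T\rceil$. Let $d=2^{J+3}$ be the least power of two with $d\ge\max\{8,800K/m\}$. Split the arms into groups of $G=qd$ arms, the last possibly smaller. For $0\le j\le J$ put

$$\rho_j=2^j/d,\qquad s_j=\left\lceil9\delta^{-2}\left(2d^2\,2^{-3j/2}+64q\right)\right\rceil .$$

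Let $\mathbb F$ be the field with $2^{400q}$ elements. A *seed* consists of a uniform polynomial of degree less than $q$ over $\mathbb F$ and an independent uniform $R\in\mathbb F$. Evaluate the polynomial at $K$ distinct points and keep $\log_2d$ bits of each value. This gives $q$-wise independent offsets $U_1,\dots,U_K$, each uniform on $\{0,1/d,\dots,1-1/d\}$.

Fix an injection $\iota$ of the integers in $[-1,3/\delta+2]$ into $\mathbb F$. The *fingerprint* of a vector $v$ of such integers, indexed by the arms of a group, is $F(v)=\sum_k\iota(v_k)R^k$.

**Algorithm 1 (rounding arm $k$).**

1. For $j=J,J-1,\dots,0$, pull arm $k$ a further $s_j$ times. Let $\hat\mu$ be the mean of these $s_j$ rewards, and set $\hat x=3\hat\mu/\delta+U_k$. Stop if $j=0$ or $\operatorname{dist}(\hat x,\mathbb Z)>2\rho_j$.
2. Return the stopping stage $j_k$, the cell $c_k=\lfloor\hat x\rfloor$, and a second choice $c'_k$. The second choice is $c_k-1$ if $\hat x-c_k<1/2$, and $c_k+1$ otherwise.

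Call arm $k$ *doubtful* if $2^{j_k}\le q^2$.

### Fingerprint Monitor Algorithm

**Algorithm 2.** The monitor makes two kinds of passes over the arms.

*Record.* Draw and store a fresh seed. For each group, apply Algorithm 1 to its arms in turn, and store the fingerprint of their cells.

*Check.* Using the stored seed, do the following for each group.

1. Apply Algorithm 1 to its arms in turn. Accumulate the fingerprint of their cells, and keep a table of $(k,j_k,c_k,c'_k)$ for the doubtful arms.
2. A *candidate* is a vector $v$ with $v_k\in\{c_k,c'_k\}$ on doubtful arms and $v_k=c_k$ on the others. Its weight is
$$\prod_{k\text{ doubtful}}\frac{4^{-j_k\mathbf 1\{v_k\ne c_k\}}}{1+4^{-j_k}}.$$
3. The group passes if some candidate of weight at least $e^{-254q}$ has the stored fingerprint. Then erase the table.

Check reports a change if some group fails. The fingerprint of any candidate can be computed from the accumulated fingerprint and the table.

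A pass is abandoned, with arbitrary output, if a table exceeds $34q^3$ entries or the pass needs more than $n=\lceil C_0n_\star\rceil$ pulls. Here $C_0$ is a large absolute constant.

*Schedule.* Time is cut into blocks of $H=n\lceil1/\gamma\rceil$ steps, with one pass per block. The first block runs Record and later blocks run Check. When Check reports a change, the monitor raises an alarm at the end of that block and runs Record in the next.

### Segment Length and Regret Bounds

**Assumption 1.** $\delta\le1/12$ and $T\ge K/\delta^2$.

The second condition is weaker than asking for one M-UCB window per arm to fit in the horizon. Assumption 1 is in force from now on.

**Theorem 1.**

(a) *If an $m$-bit rate-$\gamma$ monitor is $(L,L)$-reliable and $2L\le T$, then $L\ge c\,n_\star/\gamma$.*

(b) *If an $m$-bit policy is $(L,L)$-reliable and $2\le M\le T/L$, then on some $(L,\delta)$-instance with $M$ segments,*

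$$\mathcal R(T)\ge c\,(M-1)\,n_\star .$$

*In this instance a single arm leads all others by at least $1/8$ throughout.*

(c) *If $m\ge C\log^4T$, then Algorithm 2 is an $m$-bit rate-$\gamma$ monitor. It is $(L,L)$-reliable for every $L\ge C\,n_\star/\gamma$.*

Comparing the two terms of $n_\star$ gives the memory needed for the guarantee of M-UCB.

**Corollary 1.1.** *Let $K\ge C\log^5T$. A rate-$\gamma$ monitor with $\lceil K/\log T\rceil$ bits is $(L,L)$-reliable for some $L=O(K\log T/(\gamma\delta^2))$. Every rate-$\gamma$ monitor that is $(L,L)$-reliable for an $L\le T/2$ of this order has $\Omega(K/\log T)$ bits.*

Theorem 1(a) limits how quickly a useful state can be written. The next result applies even when there is ample time to write it.

**Theorem 2.** *If an $m$-bit policy is $(\lfloor T/4\rfloor,D)$-reliable, then on some stationary instance whose best arm leads by at least $1/3$,*

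$$\mathcal R(T)\ge c\,\frac TD\cdot\frac{K^2}{m^2\delta^2}\,\log\frac T{16K}.$$

**Corollary 2.1.** *Let $C\log^4T\le m\le\log^{O(1)}T$ and $Cn_\star\le D\le\lfloor T/4\rfloor$. Consider stationary instances whose best arm leads by at least $1/3$. The least worst-case regret on these instances of a $(\lfloor T/4\rfloor,D)$-reliable $m$-bit policy is $TK^2/(D\delta^2)$, up to factors polylogarithmic in $T$.*

**Remark 1.** Terms (b) and (c) in Theorem 6.1 of [1] charge for exploration and for the delay after each change. With polylogarithmic memory, Theorem 2 gives $\mathcal R(T)+MD=\tilde\Omega(K\sqrt{MT}/\delta)$ for every delay guarantee $D$. An analysis that pays both charges therefore loses a factor $\sqrt K$, up to logarithms.

**Remark 2.** The lower bounds concern policies that flag changes. Low regret alone needs much less memory. Suppose the best arm leads by a constant in every segment. A *tournament* pulls each arm $O(\log T)$ times in turn and keeps only the best so far. It uses $O(\log T)$ bits, and within a segment it finds the best arm with probability at least $1-1/T$. Repeating it every $P$ steps gives regret $O((1+T/P)K\log T+MP)$, which is $O(\sqrt{MKT\log T})$ for the best $P$.

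### Proof of Theorem 1(a) and (b)

We use three standard facts; see [16, Chapters 14 and 15].

- For Bernoulli arms with mean vectors $u$ and $v$, the relative entropy between the laws of an adaptive transcript is $\sum_k\mathbb E_u[N_k]\operatorname{kl}(u_k,v_k)$, where $N_k$ counts pulls of arm $k$.
- If $y\in[1/4,3/4]$, then $\operatorname{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}\le\frac{16}3(x-y)^2$.
- Total variation and relative entropy satisfy $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$.

Put $\kappa=K-1$. In all the hard instances, arm $K$ has a deterministic reward. Arms $1,\dots,\kappa$ are Bernoulli with mean vector $\mu\in[1/4,3/4]^\kappa$.

**Lemma 1.** *Run a deterministic adaptive rule for a fixed number of steps. Let $N$ count its pulls of arms $1,\dots,\kappa$, and let $Z\in\{0,1\}^m$ be a function of the transcript. Then $a_z(\mu)=\mathbb P_\mu(Z=z)$ satisfies*

$$\sum_z\|\nabla a_z(\mu)\|_1\le4\sqrt{m\,\mathbb E_\mu N}.$$

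*Proof.* Let $X_t$ be the reward at step $t$, and let $e_k$ be the $k$th unit vector. Differentiating the probability of each transcript gives $\nabla a_z=\mathbb E_\mu[\mathbf 1\{Z=z\}S]$, where

$$S=\sum_{t:A_t\le\kappa}\frac{X_t-\mu_{A_t}}{\mu_{A_t}(1-\mu_{A_t})}\,e_{A_t}.$$

Let $\sigma_z\in\{\pm1\}^\kappa$ be the sign vector of $\nabla a_z(\mu)$, and put $W_z=\langle\sigma_z,S\rangle$. The sum to be bounded equals $\mathbb E_\mu W_Z$.

For fixed $z$, each counted pull adds to $W_z$ a conditionally centred term whose range has length at most $16/3$. This is true whichever arm is pulled. Hoeffding's lemma therefore gives $\mathbb E_\mu\exp(\lambda W_z-4\lambda^2N)\le1$ for all $\lambda>0$. By Jensen's inequality,

$$\lambda\,\mathbb E_\mu W_Z-4\lambda^2\,\mathbb E_\mu N\le\log\sum_z\mathbb E_\mu e^{\lambda W_z-4\lambda^2N}\le m.$$

Optimizing over $\lambda$ proves the lemma. ∎

**Lemma 2.** *Consider an $(L,L)$-reliable $m$-bit policy. Suppose that, for every $\mu\in[1/4,3/4]^\kappa$, a fixed (possibly empty) sequence of segments followed by a final segment with means $\mu$ is an $(L,\delta)$-instance. Suppose also that this final segment has at least $2L$ steps. Let $\bar n$ be the expected number of pulls of arms $1,\dots,\kappa$ in its first $L$ steps, for uniform $\mu$. Then*

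$$\bar n\ge\max\left\{\frac{\kappa^2}{64m\delta^2},\ \frac{3\kappa\log(T/4)}{16\delta^2}\right\}\ge c\,n_\star.$$

*Proof.* Let $\omega$ collect the policy's seed and all rewards before the segment. Its law does not depend on $\mu$. Let $Z$ be the state after $L$ steps of the segment, and put $a^\omega_z(\mu)=\mathbb P_\mu(Z=z\mid\omega)$.

Take $u$ and $v=u\pm\delta e_k$ in the cube. Let $g^\omega(z)$ be the probability of an alarm in the next $L$ steps, starting from state $z$, when the means in those steps are $v$. If the means were already $v$, an alarm in those steps violates reliability. If they were $u$, an alarm is required. Hence

$$\mathbb E_\omega\sum_z\big(a_z^\omega(u)-a_z^\omega(v)\big)g^\omega(z)\ge1-2/T,$$

and so

$$\mathbb E_\omega\sum_z|a_z^\omega(u)-a_z^\omega(v)|\ge2(1-2/T)\ge1.\tag{1}$$

Each line through the cube in direction $k$ has length $1/2$ and contains at least $1/(4\delta)$ non-overlapping intervals of length $\delta$. By (1), the integral of $\mathbb E_\omega\sum_z|\partial_ka_z^\omega|$ over each interval is at least 1. Its average over the cube is therefore at least $1/(2\delta)$. Summing over $k$ and using Lemma 1 and Jensen's inequality gives

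$$\frac\kappa{2\delta}\le\mathbb E_{\mu,\omega}\sum_z\|\nabla a^\omega_z(\mu)\|_1\le4\sqrt{m\bar n}.$$

This is the first bound.

For the second, note that for every $u$ and $k$, one of $u\pm\delta e_k$ lies in the cube. By (1), the laws of $(\omega,Z)$ at the two points are at total variation distance at least $1-2/T$. The three standard facts give $\frac{16}3\delta^2\,\mathbb E_uN_k\ge\log(T/4)$. Sum over $k$. ∎

For (a), apply Lemma 2 with no earlier segments, playing arm $K$ on the steps the monitor does not use. The monitor has at most $\gamma L$ pulls in the first $L$ steps, so $\gamma L\ge cn_\star$.

For (b), put $\nu_i=iL$ for $i<M$. Draw the means of arms $1,\dots,\kappa$ uniformly from the cube, independently for each segment. Let the reward of arm $K$ alternate between $1$ and $7/8$ from segment to segment. Every draw is then an $(L,\delta)$-instance.

Condition on the means before segment $i<M$. The policy's behaviour during segment $i$ does not depend on later changes, so Lemma 2 applies to it. It gives at least $cn_\star$ expected pulls of arms $1,\dots,\kappa$, each costing at least $1/8$. Sum over $i$ and choose a draw whose regret is at least the average. ∎

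### Proof of Theorem 1(c)

**Lemma 3.** *Let $Y_1,\dots,Y_G\ge0$ be bounded and $q$-wise independent, with $\sum_k(\mathbb Ee^{Y_k}-1)\le B$. Then $\mathbb P\big(\sum_kY_k>2(B+q)\big)\le2^{-q}$.*

*Proof.* The $q$th moment of the sum equals that of a sum $Y$ of independent variables with the same marginals. We have $\mathbb Ee^{Y-B}\le1$, so $\mathbb E(Y-B)_+^q\le q!$. Hence $\|Y\|_q\le B+q$. Apply Markov's inequality to the $q$th power. ∎

**Lemma 4.** *Let $m\ge C\log^4T$. Run Record under fixed distributions with means $\mu$, and Check under fixed distributions with means $\mu'$. With probability at least $1-T^{-3}$, neither pass is abandoned, and Check reports no change if $\mu'=\mu$ and a change if $\|\mu'-\mu\|_\infty\ge\delta$.*

*Proof.* We analyse the passes without their caps and bound the probability that a cap is exceeded. Draw in advance the rewards for every arm, stage and pass. Quantities computed from the rewards and offset of a single arm are then $q$-wise independent across arms. If $d>8$, then $d<1600K/m$ and so $G\le K$. In all cases $J+1\le K\le2^q$.

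*Step 1: two basic estimates.* To reach a stage $j<J$, the estimate at stage $j+1$ must be within $2\rho_{j+1}$ of an integer. Given all rewards, at most $8\cdot2^j+1$ of the $d$ offsets have this effect. Thus

$$\mathbb P(\text{stage }j\text{ is reached}\mid\text{all rewards})\le9\cdot2^j/d.\tag{2}$$

The bound also holds for $j=J$, where it exceeds 1.

The *error* at a stage is $3/\delta$ times the absolute deviation of its sample mean from the true mean. It does not depend on the offset. For $j\le h$, Hoeffding's inequality gives

$$\mathbb P(\text{error at stage }j>\rho_h)\le p_h:=2e^{-4\cdot2^{h/2}}\le16^{-h}.\tag{3}$$

It also shows that any given error exceeds $1/8$ with probability at most $2e^{-2q}$. So for each arm, all errors in both passes are at most $1/8$, except with probability $4(J+1)e^{-2q}\le2^{-q}$.

*Step 2: the caps.* Let $N_k$ count the pulls of arm $k$ in one pass. By (2),

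$$\mathbb EN_k\le\sum_j9\cdot2^js_j/d=O\big(\delta^{-2}(d+q)\big).$$

Also $N_k\le s:=\sum_js_j=O(\delta^{-2}d(d+q))$. Apply Lemma 3 to $N_k/s$, using $e^y-1\le2y$ on $[0,1]$. A group then takes $O(\delta^{-2}G(d+q))$ pulls, except with probability $2^{-q}$.

If $d>8$, there are at most $2K/G$ groups, so the pass takes $O(\delta^{-2}K(d+q))=O(n_\star)$ pulls. If $d=8$, it always takes $Ks_0=O(n_\star)$ pulls. This fixes $C_0$.

By (2), an arm is doubtful with probability at most $9q^2/d$. Lemma 3 with $B=16q^3$ bounds each table by $34q^3$ entries, except with probability $2^{-q}$.

*Step 3: no change.* Suppose $\mu'=\mu$ and fix an arm $k$. Let $j_k$ be its stopping stage in Check. Let $I_k$ indicate that the two passes return different cells.

Suppose $I_k=1$, that $j_k=j\ge1$, and that Record stopped at stage $i$. Put $h=\max(i,j)$. An integer lies between the two final estimates, and one of those estimates is more than $2\rho_h$ from every integer. So one of the two errors exceeds $\rho_h$.

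Let $E_j$ be the event that, for some $i$, Record's error at stage $i$ or Check's error at stage $j$ exceeds $\rho_{\max(i,j)}$. This event depends only on the rewards. By (3),

$$\mathbb P(E_j)\le2\sum_{i=0}^Jp_{\max(i,j)}\le2(j+2)16^{-j}.\tag{4}$$

Combining this with (2) gives

$$\mathbb P(I_k=1,\ j_k=j)\le18(j+2)8^{-j}/d.$$

For $j=0$ the same bound follows from (2) alone.

Define $Y_k=\log(1+4^{-j_k})+I_kj_k\log4$. Then $e^{Y_k}-1\le4^{-j_k}+I_k4^{j_k}$, so

$$\mathbb Ee^{Y_k}-1\le\frac9d\sum_{j\ge0}2^{-j}+\frac{18}d\sum_{j\ge0}(j+2)2^{-j}=\frac{126}d.$$

By Lemma 3, the sum of the $Y_k$ over a group is at most $254q$, except with probability $2^{-q}$.

If $2^j>q^2$, then $p_j\le2e^{-4q}$. By the first inequality in (4), the probability that $I_k=1$ while $k$ is not doubtful in Check is at most $4(J+1)^2e^{-4q}\le2^{-q}$.

Outside these exceptional events, the passes disagree only on doubtful arms. Their final estimates differ by at most $1/4$, so on each such arm Record's cell is Check's second choice. Record's vector is therefore a candidate, and its weight is at least $\exp(-\sum_kY_k)\ge e^{-254q}$. Every group passes.

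*Step 4: a change.* Suppose $|\mu_k'-\mu_k|\ge\delta$. The points $3\mu_k/\delta+U_k$ and $3\mu_k'/\delta+U_k$ are at least 3 apart. When all errors are at most $1/8$, Record's cell is within $9/8$ of the first point, and both of Check's choices are within $13/8$ of the second. So in the group of arm $k$, every candidate differs from Record's vector.

The weights of the candidates sum to 1, so at most $e^{254q}\le2^{367q}$ candidates meet the threshold. These candidates and Record's vector are independent of $R$. The fingerprints of two distinct vectors differ by a nonzero polynomial in $R$ of degree at most $K\le2^q$. The group therefore passes with probability at most $2^{367q+q-400q}\le2^{-q}$.

We have excluded at most two events per arm and five per group, each of probability at most $2^{-q}$. Their total probability is at most $7K2^{-q}\le T^{-3}$. ∎

*Memory.* The stored fingerprints occupy $400q\lceil K/G\rceil\le m/2+400q$ bits. The seed takes $O(q^2)$ bits, the current table $O(q^4)$, and the counters and running sums $O(q)$. To keep the sums integral, replace each reward $X$ by a Bernoulli$(X)$ bit, which preserves all means. The total is at most $m$ when $m\ge C\log^4T$.

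*Reliability.* Whether a block runs Record is decided before the block begins. Apply Lemma 4 to every pair of blocks, each lying within a segment, with the earlier as Record and the later as Check. There are at most $T^2$ pairs. So with probability at least $1-1/T$, the conclusion of Lemma 4 holds for every such pair that the monitor uses.

Let $L\ge3H$, and suppose the current Record block lies in segment $i$. This is true initially for $i=1$. No Check block inside segment $i$ raises an alarm. A block that straddles $\nu_i$ may raise one, but only after $\nu_i$. If it does not, the first block wholly in segment $i+1$ does. The alarm thus falls in $(\nu_i,\nu_i+2H]$, and the next Record block ends by $\nu_i+3H$, inside segment $i+1$. Induction on $i$ completes the proof, since $3H=O(n_\star/\gamma)$. ∎

### Proof of Theorem 2

Let $Q=[1/3,2/3]^\kappa$.

**Lemma 5.** *Let $A\subseteq Q$ be compact and $0<r\le\delta$. Suppose $\|u-v-\delta e_k\|_\infty\ge r$ for all $u,v\in A$ and all $k$. Then*

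$$\operatorname{vol}(A)\le e^{-3\kappa r/(4\delta)}\operatorname{vol}(Q).$$

*Proof.* Put $B_0=A$ and $B_k=B_{k-1}+(-r/2,r/2)e_k$. By hypothesis, no two points of $B_k$ differ by $\delta e_k$. So a line in direction $k$ meets $B_k$ in disjoint open intervals, each of length at most $\delta$.

In each interval, the points of $B_{k-1}$ are at least $r/2$ from both ends. They therefore fill at most a fraction $1-r/\delta$ of it. Fubini's theorem gives $\operatorname{vol}(B_{k-1})\le(1-r/\delta)\operatorname{vol}(B_k)$.

Finally, $\operatorname{vol}(B_\kappa)\le(1+3r)^\kappa\operatorname{vol}(Q)$. Multiplying these bounds and using $3\le1/(4\delta)$ proves the lemma. ∎

Let arm $K$ pay 1, and draw $\mu$ uniformly from $Q$. Put $L=\lfloor T/4\rfloor$ and fix $\nu\in[L,T-L]$. Let $Z$ be the state after step $\nu$ of the stationary instance with means $\mu$.

Given the seed, start the policy from state $z$ and run it over the window $(\nu,\nu+D]$ with means $u$. Let $f_z(u)$ be the probability of no alarm in the window. Let $n_z(u)$ be the expected number of pulls of arms $1,\dots,\kappa$ in it. Both are polynomials in $u$. Put $\bar n=\mathbb E\,n_Z(\mu)$ and $\eta=4K/T$, and define

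$$A_z=\{u\in Q:\ f_z(u)\ge\tfrac12,\ \ n_z(u)\le8\bar n,\ \ f_z(u+\delta e_k)\le\eta\text{ for all }k\}.$$

Reliability gives $\mathbb Ef_Z(\mu)\ge1-1/T$ and $\mathbb Ef_Z(\mu+\delta e_k)\le1/T$ for each $k$. By Markov's inequality,

$$\mathbb P(\mu\notin A_Z)\le\frac2T+\frac18+\frac14\le\frac12.$$

So for some seed the sets $A_z$ cover half of $Q$. One of them, $A=A_z$, has volume at least $2^{-m-1}\operatorname{vol}(Q)$.

Take $u,v\in A$. Compare the transcripts of the window, started from $z$, under the means $u$ and $v+\delta e_k$. The event of no alarm has probability at least $1/2$ under the first and at most $\eta<1/4$ under the second. By data processing,

$$\frac{16}3\cdot8\bar n\,\|u-v-\delta e_k\|_\infty^2\ge\operatorname{kl}(\tfrac12,\eta)\ge\frac12\log\frac T{16K}.$$

Thus the hypothesis of Lemma 5 holds with

$$r^2=\frac3{256\bar n}\log\frac T{16K}.$$

Taking $u=v$ above shows that $\bar n>0$ and $r\le\delta$. Lemma 5 now gives $3\kappa r/(4\delta)\le(m+1)\log2$, so $r\le2m\delta/\kappa$. Rearranging,

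$$\bar n\ge\frac{3\kappa^2}{1024\,m^2\delta^2}\log\frac T{16K}.$$

The values $\nu=L,L+D,\dots$ up to $T-L$ give at least $T/(2D)$ disjoint windows. Every counted pull costs at least $1/3$. Sum over the windows and choose a $\mu$ whose regret is at least the average. ∎

*Proof of Corollary 2.1.* The lower bound is Theorem 2. For the upper bound, run Algorithm 2 with $\lfloor m/2\rfloor$ bits and $\gamma=\Theta(n_\star/D)$. By Theorem 1(c) it is $(D,D)$-reliable, and hence $(\lfloor T/4\rfloor,D)$-reliable. In the remaining steps, run one tournament as in Remark 2 and then play its winner. On the stated instances the regret is at most $\gamma T+O(K\log T)=O(Tn_\star/D)$. ∎

## Conclusion

Under Assumption 1, the segment length needed for reliable monitoring is determined up to a constant for every memory size above $C\log^4T$ bits. The length assumed for M-UCB is optimal in order. For $K\ge C\log^5T$, its $\Theta(K\log T/\delta^2)$ stored rewards can be replaced by $\Theta(K/\log T)$ bits, and no smaller order suffices.

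We have not optimized the constants or the time spent searching candidates. One gap remains. On very long segments, the number of pulls needed per detection window lies between $K^2/(m^2\delta^2)$ and $n_\star$, up to logarithms. We have not determined it when $m$ is a power of $K$ below $K$.

## References Cited

1. Y. Cao, Z. Wen, B. Kveton. Change point detection in a multi-armed bandit recommendation system. US Patent 10,878,451 B2, 2020.
2. Y. Cao, Z. Wen, B. Kveton, Y. Xie. Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit. AISTATS, 2019.
3. L. Besson, E. Kaufmann, O.-A. Maillard, J. Seznec. Efficient change-point detection for tackling piecewise-stationary bandits. arXiv:1902.01575.
4. Y.-H. Huang, A. Gerogiannis, S. Bose, V. V. Veeravalli. Detection augmented bandit procedures for piecewise stationary MABs: a modular approach. arXiv:2501.01291.
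5. A. Gopalan, V. Saligrama, B. Lakshminarayanan. Bandit quickest changepoint detection. arXiv:2107.10492.
6. D. Liau, E. Price, Z. Song, G. Yang. Stochastic multi-armed bandits in constant space. AISTATS, 2018.
7. R. Huang, Z. Lyu, X. Zhu, Z. Huang. Few batches or little memory, but not both. arXiv:2603.13742.
8. I. Diakonikolas, T. Gouleakis, D. M. Kane, S. Rao. Communication and memory efficient testing of discrete distributions. arXiv:1906.04709.
9. L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
10. R. O'Donnell, R. Servedio. Learning monotone decision trees in polynomial time. SIAM J. Comput., 2007.
11. Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
12. R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.
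13. M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye. Replicability in high dimensional statistics. arXiv:2406.02628.
14. D. Slepian, J. Wolf. Noiseless coding of correlated information sources. IEEE Trans. Inform. Theory, 1973.
15. J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, N. V. Vinodchandran. Geometry of rounding: near optimal bounds and a new neighborhood Sperner's lemma. Preprint, 2023.
16. T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
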